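# EXPONENTIAL SAMPLE SIZES FOR A STOCHASTIC METHOD OF FEASIBLE DIRECTIONS

Claude

*Autonomous unpublished manuscript*

Kushner (1974) proved convergence of a constrained stochastic approximation procedure which draws a direction at random and runs a truncated Kiefer–Wolfowitz search on the feasible chord. We count the observations it uses on a smooth nondegenerate convex program in $R^r$ with $k$ constraints active at the solution. If $2\le k\le r-1$, then with probability close to one it needs at least $\exp(c\varepsilon^{-k})$ observations to come within $\varepsilon$ of the solution. This holds for all errors of bounded variance and all nonrandom gains admitted by the convergence theorem, with a slightly stronger summability condition when $k=2$. For normal errors and polynomial gains the order $\varepsilon^{-k}$ is exact, and the count is polynomial in the remaining cases $k=0,1,r$.

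*Key words and phrases.* Constrained stochastic approximation, feasible directions, jamming, sample size.

**1. Introduction.** Let $f$ be an unknown function on $R^r$, to be minimized over a known set $C=\{x:q^i(x)\le0,\ i=1,\dots,s\}$. Observations may be taken only in $C$. Given the past, an observation at $x$ has mean $f(x)$ and variance at most $\hat\sigma^2$.

Kushner (1974) divides each cycle of a minimization method into the choice of a direction and a search along it. He shows that purely random directions are admissible and that, for convex $f$, so is a truncated Kiefer–Wolfowitz search. His theorems give convergence w.p. 1, but no rate. We ask what rate, in terms of observations, can be added to them.

EXAMPLE. Let $r\ge3$ and $C=[0,1]^r$, and let $f(x)$ be the squared distance from $x$ to $(-1,\dots,-1,\frac12)$. Take normal errors and the power-law gains given in Section 2. By Theorem 2, w.p. 1 the best iterate produced from $M$ observations is at distance
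$$(\log M)^{-1/(r-1)+o(1)}$$
from the solution. Thus the convergence theorems admit no polynomial rate, even for least squares on a three-dimensional cube.

The reason is as follows. Near a face of codimension $k\ge2$, few directions allow a long descending step. While the method waits for one, the other directions drive the iterate geometrically toward the face. After a wait of order $\varepsilon^{-k}$ cycles the chords are exponentially short. The search estimates slopes with a variance bound that does not depend on the chord length $\lambda$, and this costs at least of order $\lambda^{-2}$ observations. The main work is to show that neither the noise nor a fortunate long step lets the iterates avoid the wait.

Jamming of feasible direction methods is classical (Wolfe (1972)). The narrowness of the feasible descent cone near active constraints is also familiar, and it motivates the direction rules of Kolda, Lewis and Torczon (2003) and Gratton et al. (2019). Without constraints or noise, random line search converges linearly on smooth strongly convex functions (Stich, Müller and Gärtner (2013)). Greenstein and Hallak (2026) use random feasible chords, with exact searches, to obtain stationarity w.p. 1. For noisy convex minimization, the lower bounds valid for all algorithms are polynomial (Jamieson, Nowak and Recht (2012)), and with sub-Gaussian errors polynomially many feasible observations suffice (Agarwal et al. (2013)). I know of no published bound on the sample size of Kushner's procedure. The results here concern his random direction rule, not his rules based on linear programs.

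Section 2 states the main theorems, and Sections 3–5 prove them. Section 6 shows that a better sampling design on each chord does not remove the exponential cost, while skipping short chords does.

**2. The procedure and the main theorems.** Assume that

(B1) $r\ge2$, the functions $f,q^1,\dots,q^s$ are convex with continuous second derivatives, and $C$ is compact.

(B2) $f$ has a minimizer $x^*$ on $C$ at which the active constraints are $q^1,\dots,q^k$. Their gradients at $x^*$ are linearly independent, and $\nabla f(x^*)+\sum_{i\le k}\mu_i\nabla q^i(x^*)=0$ with all $\mu_i>0$. The Hessian of $f+\sum\mu_iq^i$ at $x^*$ is positive definite on the subspace $T$ orthogonal to these gradients.

There are then points at which all $q^i<0$. Let $X_1$ be any one of them.

In cycle $n$, the direction $h_n$ is uniform on the surface of $G=[-1,1]^r$ and independent of the past $\mathscr F_n$. Put
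$$\lambda_n=\max\{t\ge0:X_n+th_n\in C\},\qquad \phi(z)=f(X_n+zh_n),$$
and let $[z]$ be the point of $[0,\lambda_n]$ nearest to $z$. If $\lambda_n=0$, nothing is observed and $X_{n+1}=X_n$. Otherwise
$$Z_0=0,\qquad Z_{j+1}=Z_j-a_{nj}DY_j\quad(j<N_n),\qquad X_{n+1}=X_n+[Z_{N_n}]h_n.\tag{1}$$

The slope estimates $DY_j$ are those of Kushner (1974, Section 3). If $c_{nj}\le\lambda_n$, then $DY_j$ is the difference quotient of two observations at the ends of an interval of length $c_{nj}$ which lies in $[0,\lambda_n]$ and contains $[Z_j]$. If $c_{nj}>\lambda_n$, it is the average of $\lceil c_{nj}/\lambda_n\rceil^2$ difference quotients over $[0,\lambda_n]$.

(B3) The $N_n$ and the positive numbers $a_{nj},c_{nj}$ are nonrandom, $a_{nj},c_{nj}\to0$ as $n+j\to\infty$, and
$$\sum_{j<N_n}a_{nj}\ge B_1>0,\qquad \sum_n\beta_n<\infty,\qquad\text{where }\ \beta_n=\sum_{j<N_n}\left(a_{nj}c_{nj}+a_{nj}^2/c_{nj}^2\right).$$
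If $k=2<r$, also $\sum\beta_n^\alpha<\infty$ for some $\alpha\in(0,1)$. In all other cases put $\alpha=1$.

Apart from the clause for $k=2$, these are Kushner's conditions for nonrandom $N_n$. The upper bounds also use

(B4) The errors are independent $N(0,\sigma^2)$ variables with $\sigma>0$, and $N_n$ and $\max_{j<N_n}a_{nj}^{-1}$ grow at most polynomially.

For instance, $N_n=n^4$, $a_{nj}=n^{-4}$, $c_{nj}=n^{-4/3}$ satisfy all the conditions on the gains.

Let $m_n$ be the number of observations taken before cycle $n$, and define
$$\tau(\varepsilon)=\min\{n:|X_n-x^*|\le\varepsilon\},\qquad M(\varepsilon)=m_{\tau(\varepsilon)}.$$

THEOREM 1. *Assume* (B1)–(B3) *and* $2\le k\le r-1$. *For each* $\zeta>0$ *there is a* $c>0$ *such that, for all small* $\varepsilon$,
$$P\{M(\varepsilon)\ge\exp(c\varepsilon^{-k})\}\ge1-\zeta .$$
*Also* $\liminf_{\varepsilon\to0}\log\log M(\varepsilon)/\log(1/\varepsilon)\ge k$ *w.p. 1.*

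THEOREM 2. *Assume* (B1)–(B4).

(i) *If* $2\le k\le r-1$, *then for each* $\zeta>0$ *there is a* $K$ *such that* $P\{M(\varepsilon)\le\exp(K\varepsilon^{-k})\}\ge1-\zeta$ *for all small* $\varepsilon$. *Also* $\log\log M(\varepsilon)/\log(1/\varepsilon)\to k$ *w.p. 1.*

(ii) *If* $k\in\{0,1,r\}$, *there is a* $K$ *such that w.p. 1,* $M(\varepsilon)\le\varepsilon^{-K}$ *for all small* $\varepsilon$.

*Notation.* The letters $c,K$ denote positive constants which may change from line to line and do not depend on $n$, $\varepsilon$ or the current point. We write $U\asymp V$ for $cV\le U\le KV$. For $i\le k$ put $y_i=-\mu_iq^i$, which is concave and is nonnegative on $C$. Define
$$\rho(x)=|x-x^*|,\qquad\Delta(x)=f(x)-f(x^*),\qquad S=\sum_{i\le k}y_i,\qquad\Lambda=\Delta-S.$$
Let $J$ be the Jacobian of $y=(y_i)$ at $x^*$, and let $\Pi$ be the orthogonal projection onto $T=\ker J$.

The function $\Lambda$ is convex, with $0\le\Lambda\le K\rho^2$ and $|\nabla\Lambda|\le K\rho$ on $C$. Also $J(x-x^*)=y(x)+O(\rho^2)$, and $\nabla^2\Lambda(x^*)+J^{\mathsf T}J$ is positive definite. Hence, on $C$ near $x^*$,
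$$\rho^2\le K(\Lambda+S^2),\qquad \Delta\asymp S+\rho^2,\qquad \rho\asymp S+|\Pi(x-x^*)|.\tag{2}$$
In particular $x^*$ is the only minimizer, and $\rho^2\le K\Delta$ on $C$. Fix a closed ball $B_0$ about $x^*$ on which the inactive constraints are negative and $(y,\Pi(x-x^*))$ is a system of coordinates.

We have $1\le|h_n|\le\sqrt r$, and the density of $h_n/|h_n|$ on the sphere is bounded above and away from zero. For the ray from $x$ in direction $h_n$, therefore,
$$P\{\text{the ray meets }U\}\ge c\,\mathrm{vol}(U)/R^r\quad\text{if $U$ lies within distance $R$ of $x$},\tag{3}$$
$$P\{\text{the ray meets a ball of radius $\theta R$ centered at distance $R$}\}\le K\theta^{r-1},\tag{4}$$
$$P\{|Jh_n|\le v\}\le Kv^k.\tag{5}$$

For $i\ne j$, the set $F_{ij}=\{x\in B_0:y_i=y_j=0\}$ is a piece of a manifold of dimension $r-2$. W.p. 1 the ray does not meet it, except possibly at its origin. So no iterate lies in any $F_{ij}$. If $k\ge2$, it follows that $X_n\neq x^*$, and that $S(X_n)>0$ whenever $X_n\in B_0$.

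**3. A single search.** In discussing one cycle we drop the index $n$, write $x=X_n$, and mark values at $X_{n+1}$ by a prime. On $\phi$, a prime denotes the derivative.

Let $L>0$ bound $\langle h,\nabla^2f\,h\rangle$, for $h\in G$, on a neighborhood of $C$. From now on $n$ is so large that all $a_j\le1/L$. Define the noiseless search by
$$z_0=0,\qquad z_{j+1}=z_j-a_j\phi'([z_j]),$$
and put
$$p=\phi'(0),\quad t=[Z_N],\quad t^\circ=[z_N],\quad D=|Z_N-z_N|,\quad b=(1-e^{-LB_1})/L.$$
If $\lambda=0$, put $t=t^\circ=D=0$.

LEMMA 1.

(a) $E(D^2\mid\mathscr F_n,h_n)\le K\beta_n$.

(b) *If* $t>0$ *then* $p\le D/b$. *If* $p<0$ *and* $\lambda>0$, *then the* $z_j$ *are non-decreasing,* $z_N\ge b|p|$, *and* $t\ge\min(\lambda,b|p|-D)$.

(c) $\Delta'\le\Delta+KD\min(D,t)$.

(d) *If* $0<\ell\le\lambda$, $g>0$, $\phi(\ell)\le\phi(0)-g$ *and* $D\le bg/(2\ell)$, *then*
$$\Delta'\le\Delta-\min\{g,\,bg^2/(2\ell^2)\}+KD\min(D,t).$$

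(e) *If* $\lambda>0$, *the cycle uses between* $c\lambda^{-2}$ *and* $2N_n(1+K/\lambda)^2$ *observations.*

PROOF. The estimate $DY_j$ equals $\phi'([Z_j])$, plus a bias of size at most $Lc_j$, plus a martingale difference of conditional variance at most $2\hat\sigma^2/c_j^2$. The function $\phi'([z])$ is non-decreasing with Lipschitz constant $L$. Hence
$$Z_{j+1}-z_{j+1}=\theta_j(Z_j-z_j)+\epsilon_j,\qquad 0\le\theta_j\le1,$$
where $\epsilon_j=-a_j\{DY_j-\phi'([Z_j])\}$. So $Z_N-z_N$ is a sum of the $\epsilon_j$ with non-decreasing weights in $[0,1]$. Summation by parts gives $D\le2\max_l|\sum_{j<l}\epsilon_j|$, and Doob's inequality gives (a).

Suppose $p\ge0$. Then $z_N=-p\sum a_j\le-bp$, so $t\le(D-bp)^+$. If $t>0$, then $t\le D$ and $\phi'\le D/b+LD$ on $[0,t]$. This gives (b) and (c) in this case.

Suppose $p<0$. By induction $\phi'([z_j])\le0$ and $z_{j+1}\ge(1-La_j)z_j+a_j|p|$, which gives (b). Also $\phi$ is non-increasing on $[0,t^\circ]$ and $t\le t^\circ+D$. Thus
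$$\phi(t)\le\phi(\min(t,t^\circ))+LD\min(D,t),$$
which gives (c). Under the hypotheses of (d) we have $p\le-g/\ell$, so $\min(t,t^\circ)\ge v:=\min\{\ell,bg/(2\ell)\}$. Convexity gives $\phi(v)\le\phi(0)-gv/\ell$, and (d) follows.

Step $j$ uses $2\lceil c_j/\lambda\rceil^2$ observations. The $c_j$ are bounded, and $\sum c_j^2\ge B_1^2/\beta_n$ by the Schwarz inequality. This proves (e). □

LEMMA 2. *W.p. 1,* $X_n\to x^*$ *and* $\tau(\varepsilon)\le\varepsilon^{-2r-5}$ *for all small* $\varepsilon$.

PROOF. For a small constant $\theta$, the set $U=x^*+\theta\Delta(x)(C-x^*)$ lies in $C$, and $\Delta\le\Delta(x)/2$ on $U$. By (3), the ray meets $U$ with probability at least $c\Delta^r$. When it does, $\Delta'\le\Delta-c\Delta^2+KD^2$. This follows from Lemma 1(d) if $D/\Delta$ is small, and from Lemma 1(c) otherwise. Therefore
$$E(\Delta_{n+1}\mid\mathscr F_n)\le\Delta_n-c\Delta_n^{r+2}+K\beta_n.\tag{6}$$
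By the supermartingale theorem, $\Delta_n$ converges and $\sum\Delta_n^{r+2}<\infty$ w.p. 1. Hence $\sum\rho_n^{2r+4}<\infty$, which gives both assertions. □

**4. The iterates near the solution.** In this section $k\ge2$. Put $w=Jh$. Choose $\delta\in(0,1]$ with $E|w|^{-2\alpha(1+\delta)}<\infty$. If $k<r$, this is possible by (5), since $2\alpha<k$. If $k=r$, then $|w|$ is bounded away from zero. In either case $E|w|^{-1}<\infty$ as well.

For a small constant $\eta>0$, call a cycle *quiet* if
$$D\le\eta\min(|w|,|w|^{1+\delta}).$$
By Lemma 1(a) and the inequality $\min(1,v)\le v^\alpha$, cycle $n$ fails to be quiet with probability at most $K\eta^{-2\alpha}\beta_n^\alpha$. So w.p. 1 all but finitely many cycles are quiet. Write $E^q$ for expectation given $\mathscr F_n$, with the integrand multiplied by the indicator that cycle $n$ is quiet.

For a large constant $A$, call a cycle *transversal* if $|w|>A\rho$, and *tangential* otherwise. By (5), a cycle is tangential with probability at most $K\rho^k$.

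The lemmas below hold for $x\in C$ with $S>0$ and $\rho\le\rho_0$. We choose first $A$, then $\eta$, and last $\rho_0$. Their constants $c,K$ do not depend on $\eta$ or $\rho_0$ once these are small.

LEMMA 3. *In a quiet transversal cycle,*
$$t\le KS/|w|,\qquad S'\le S(1+K\eta+K\rho/|w|),\qquad\Delta'\le\Delta+K\eta S.$$
*In a quiet tangential cycle,* $\Delta'\le\Delta+K\eta\rho^2$.

PROOF. Consider a quiet transversal cycle with $t>0$. By Lemma 1(b),
$$\sum w_i+O(\rho)=p\le\eta|w|/b.$$
For large $A$ and small $\eta$, this gives $\sum w_i\le|w|/2$. So some $w_i\le-|w|/(4k)$, and then $\langle\nabla y_i(x),h\rangle\le-|w|/(8k)$. Concavity of $y_i$ gives $\lambda\le8kS/|w|$. Concavity of $S$ gives $S'\le S+t(p+K\rho)$, which yields the second bound. Both bounds on $\Delta'$ follow from Lemma 1(c). □

LEMMA 4. *Let* $k<r$ *and* $0<\gamma\le\frac12$, *and let* $\rho_0$ *be small, depending on* $\gamma$. *There is a set of transversal directions, of probability at least* $c\gamma^k$, *for which* $0<\lambda\le KS$ *and* $p\le-c$. *A quiet cycle in such a direction gives*
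$$S'\le\gamma S,\qquad\Delta'\le\Delta-S/2,\qquad\rho'\ge c\rho .$$
*The constants* $c,K$ *do not depend on* $\gamma$.

We call these directions *$\gamma$-contracting*.

PROOF. Fix $\kappa>0$ so small that $|Je|\le2\kappa$ implies $|e-\Pi e|\le\frac12$. Choose a unit vector $e_0\in T$ with $\langle x-x^*,e_0\rangle=|\Pi(x-x^*)|$, and put $\gamma_1=\gamma/(3k)$. Take the unit directions $e=h/|h|$ with
$$\langle e,e_0\rangle\ge\tfrac12,\qquad\gamma_1\le (Je)_i/\kappa+y_i/S\le2\gamma_1\quad(i\le k).$$
They have probability at least $c\gamma^k$. They satisfy $|Je|\le2\kappa$ and $\sum(Je)_i\le-2\kappa/3$, so they are transversal for small $\rho_0$.

Put $\xi_0=S/\kappa\le K\rho$. For $0<\xi\le\xi_0$,
$$y_i(x+\xi e)=y_i(x)(1-\xi/\xi_0)+\xi\{\kappa\theta_i+O(\rho)\},\qquad\theta_i\in[\gamma_1,2\gamma_1].$$
So all $y_i$ are positive there, and $S(x+\xi_0e)\le\gamma S$. On $[0,2\xi_0]$ the slopes of both $S$ and $f$ along $e$ are at most $-\kappa/2$. The chord therefore has Euclidean length between $\xi_0$ and $2\xi_0$.

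In a quiet cycle with $\eta\le b/8$ we have $b|p|-D\ge b\kappa/4>\lambda$, so $t=\lambda$. This gives the bounds on $S'$ and $\Delta'$. Finally, by (2),
$$\rho'\ge\langle X_{n+1}-x^*,e_0\rangle\ge|\Pi(x-x^*)|+\xi_0/2\ge c\rho.\qquad\square$$

LEMMA 5. *If* $k<r$, *there is a* $\kappa_1\in(0,1)$ *such that*
$$E^q(S';\ \text{transversal})\le(1-\kappa_1)S,\tag{7}$$
$$E^q\Delta'\le\Delta-c\Delta^{1+k/2}.\tag{8}$$
*If* $k=r$, *then* $E^q\Delta'\le(1-c)\Delta$.

PROOF. Let $k<r$. Lemma 3 and Lemma 4 with $\gamma=\frac12$ bound the left side of (7) by $S(1+K\eta+K\rho-c)$, which proves (7). They also give
$$E^q\Delta'\le\Delta+K\eta(S+\rho^{k+2})-cS.\tag{9}$$
If $S>\rho^2$, then (9) and (2) imply (8).

Suppose $S\le\rho^2$, so that $\Delta\asymp\rho^2$. Let $U$ consist of the points $\bar x\in B_0$ with
$$0<y_i(\bar x)<\theta\rho^2\quad(i\le k),\qquad|\Pi(\bar x-x^*)|<\theta\rho .$$
For a small constant $\theta$, these points lie in $C$, are within $\rho/2$ of $x^*$, and satisfy $\Delta(\bar x)\le\Delta/2$. Since $\mathrm{vol}(U)\ge c\rho^{r+k}$, the ray meets $U$ with probability at least $c\rho^k$.

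If $\bar x=x+\ell h\in U$, then $\ell\asymp\rho$ and $\ell w=y(\bar x)-y(x)+O(\rho^2)$. Hence $|w|\le K\rho$. In a quiet cycle $D\le K\eta\rho$, and Lemma 1(d) gives $\Delta'\le\Delta-c\rho^2$. So (9) also holds with $-c\rho^{k+2}$ in place of $-cS$. Averaging the two inequalities proves (8).

If $k=r$, then $\Delta\asymp S\asymp\rho$ and every cycle is transversal. For small $\theta$, the ray meets $x^*+\theta\rho(C-x^*)$ with probability at least $c$. In a quiet cycle Lemma 1(d) then applies, with $g=\Delta/2$ and $\ell\asymp\rho$, and gives $\Delta'\le\Delta/2+K\eta S$. Lemma 3 covers the other directions. □

The next lemma shows that a tangential cycle seldom lands much closer to $x^*$ than it started.

LEMMA 6. *If* $k<r$ *and* $0<\theta\le1$, *then*
$$P\{\text{quiet, tangential},\ \rho'\le\theta\rho\mid\mathscr F_n\}\le K\rho^k\theta^{\delta/2}.$$

PROOF. We may assume $\theta\le\frac14$. On the event in question, $|e-\Pi e|\le K\rho$, and $e$ lies within $K\theta$ of $(x^*-x)/\rho$. Such directions have probability at most $K\rho^k\theta^{r-k-1}$. This settles the case $k\le r-2$.

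Let $k=r-1$. The unit vectors with $|Je|\le A\rho$ form two caps. On each cap $v=Je$ is a coordinate with bounded density, and $e$ and $h$ are Lipschitz functions of $v$. Fix a cap, and let $R(v)=|h|t^\circ$ be the length of the noiseless step. The event implies
$$|R(v)-\rho|\le\ell:=\theta\rho+K\rho^{1+\delta}\le\rho/2.\tag{10}$$
Divide the $v$ satisfying (10) into two types, according as $t^\circ=\lambda$ or $t^\circ<\lambda$. Suppose that $v$ and $\bar v=v+d(1,\dots,1)$, with $d>0$, have the same type. We show that $d\le K\ell$. Bars refer to $\bar v$.

For $0\le\xi\le2\rho$, the slopes of $y_i$ and $f$ along both rays are $O(\rho)$. The slope of $y_i(x+\xi\bar e)$ exceeds that of $y_i(x+\xi e)$ by $d+O(\rho d)$. For $f$ the excess is $kd+O(\rho d)$.

For the first type, some $y_i$ vanishes at $x+\bar R\bar e$, whereas
$$y_i(x+R\bar e)\ge y_i(x+Re)+Rd/2\ge\rho d/4 .$$
Thus $\rho d/4\le K\rho|R-\bar R|$, and $d\le K\ell$.

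For the second type, the numbers $\xi_j=|h|z_j$ increase from $0$ to $R$ and satisfy
$$\xi_{j+1}=\xi_j-a_jQ(\xi_j),\qquad Q(\xi)=|h|^2\langle\nabla f(x+\xi e),e\rangle .$$
On $[0,2\rho]$, $Q$ is non-decreasing with Lipschitz constant $L$, and $\bar Q-Q\ge d/2$. By induction, $\xi_j\ge\bar\xi_j$ and
$$\xi_{j+1}-\bar\xi_{j+1}\ge(1-La_j)(\xi_j-\bar\xi_j)+a_jd/2.$$
Hence $R-\bar R\ge bd/2$, and again $d\le K\ell$.

By Fubini's theorem, (10) has probability at most $K\rho^{k-1}\ell\le K\rho^k(\theta+\rho^\delta)$. This suffices if $\theta\ge\rho^2$. If $\theta<\rho^2$, then (4) gives the bound $K\theta^k\le K\rho^k\theta^{k/2}$. □

LEMMA 7. *If* $k<r$, *there are* $\nu\in(0,1)$ *and a function* $V$ *with* $\rho^{-\nu}\le V\le2\rho^{-\nu}$ *such that*
$$E^qV'\le V+K\rho^{k-\nu}.$$

PROOF. Put $\chi=S/\rho$, which is bounded, and $\Gamma=\min(\chi,\theta_0)$. We first show that, for a small constant $\theta_0\le1$,
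$$E^q\Gamma'\le\Gamma-c\chi+K\rho^k.\tag{11}$$

Suppose $\chi<\theta_0$. Tangential cycles contribute at most $K\rho^k$. By (5), cycles with $|w|\le\sqrt\chi$ contribute at most $K\theta_0\chi$. In the remaining quiet cycles, Lemma 3 gives $t\le K\rho\sqrt{\theta_0}$, so $\chi'\le(1+K\sqrt{\theta_0})S'/\rho$. By (7),
$$E^q\Gamma'\le\{(1-\kappa_1)(1+K\sqrt{\theta_0})+K\theta_0\}\chi+K\rho^k .$$
Fix $\theta_0$ so that the factor in braces is less than one.

Suppose $\chi\ge\theta_0$. Then always $\Gamma'\le\theta_0=\Gamma$. For a small constant $\gamma$, a quiet $\gamma$-contracting cycle gives $\Gamma'\le\theta_0/2$. As $\chi$ is bounded, (11) holds in this case too.

Next we show that, for $0<\nu\le\delta/4$,
$$E^q\big((\rho/\rho')^\nu-1\big)^+\le K\nu(\chi+\rho^k).\tag{12}$$
By convexity in $\nu$, it is enough to take $\nu=\delta/4$. Integrating the tail bound of Lemma 6 shows that tangential cycles contribute at most $K\rho^k$. In a quiet transversal cycle with $\rho'>\rho/2$, the integrand is at most $Kt/\rho\le K\chi/|w|$, whose mean is at most $K\chi$. A quiet transversal cycle with $\rho'\le\theta\rho\le\rho/2$ requires $|w|\le K\chi$. By (4) and (5), its probability is at most $K\min(\chi^2,\theta^2)\le K\chi\theta$. Integrating this tail completes the proof of (12).

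Now put $V=\rho^{-\nu}(1+\Gamma)$. Then
$$\rho^\nu V'\le1+\Gamma'+2\big((\rho/\rho')^\nu-1\big)^+ .$$
For small $\nu$, the lemma follows from (11) and (12). □

**5. The number of observations.** For $k\ge2$ we localize as follows. Take a large $n_0$, and choose $\rho_*>0$ with $P\{\min_{j\le n_0}\rho_j<\rho_*\}\le1/n_0$. For $n\ge n_0$, let $\Omega_n$ be the event that

- $\rho_j\ge\rho_*$ for $j\le n_0$;
- $\rho_j\le\rho_0$ for $n_0\le j\le n$;
- cycles $n_0,\dots,n-1$ are quiet.

Put $\Omega=\bigcap\Omega_n$. Since $X_n\to x^*$ and all late cycles are quiet, $P(\Omega)\to1$ as $n_0\to\infty$. Constants in probability bounds involving $\Omega$ may depend on $n_0$.

PROOF OF THEOREM 1. Put $W_n=\Delta_nI_{\Omega_n}$. By (8),
$$E(W_{n+1}\mid\mathscr F_n)\le W_n-cW_n^{1+k/2}.\tag{13}$$
Jensen's inequality gives $EW_n\le Kn^{-2/k}$. By the maximal inequality for nonnegative supermartingales,
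$$P\{\Omega,\ \sup_{j\ge n}\rho_j>Rn^{-1/k}\}\le KR^{-2}\qquad(R>0).\tag{14}$$

We next bound $\tau(\varepsilon)$ from below. For $v>0$, the function $H(W)=(W+v)^{-\nu/2}$ is convex, decreasing, and at most $v^{-\nu/2}$. By (13),
$$E\{H(W_{j+1})\mid\mathscr F_j\}\ge H(W_j)+cW_j^{(k-\nu)/2}I_{\{W_j\ge v\}}.$$
Summing, and taking $v=n^{-2/k}$, gives
$$\sum_{j=n_0}^nEW_j^{(k-\nu)/2}\le Kv^{-\nu/2}+nv^{(k-\nu)/2}\le Kn^{\nu/k}.$$
Apply Lemma 7 to $V(X_j)I_{\Omega_j}$, stopped at $\min(\tau(\varepsilon),n)$, and use $\rho^2\le K\Delta$. For $\varepsilon<\rho_*$ we obtain
$$P\{\Omega,\ \tau(\varepsilon)\le n\}\le K(n\varepsilon^k)^{\nu/k}.\tag{15}$$

It remains to find a short chord. Let $n\ge n_0$ and $1\le\ell\le n$, and consider cycles $n,\dots,n+2\ell-1$. We discard three parts of $\Omega$.

1. By (14) and (5), all these cycles are transversal, except with probability $K(R^{-2}+R^k\ell/n)$.
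2. By (7), the expectation of $S_j$, on the event that $\Omega_j$ holds and cycles $n,\dots,j-1$ are transversal, is at most $K(1-\kappa_1)^{j-n}$. So $S_j\le(1-\kappa_1)^{\ell/2}$ for all $n+\ell\le j<n+2\ell$, except with a further probability $Ke^{-c\ell}$.
3. By Lemma 4, one of these last $\ell$ directions is $\frac12$-contracting, except with probability $e^{-c\ell}$.

On what remains of $\Omega$, some cycle $j<3n$ has
$$0<\lambda_j\le K(1-\kappa_1)^{\ell/2}.\tag{16}$$
By Lemma 1(e), there is a $\kappa_2>0$ such that
$$P\{\Omega,\ m_{3n}<e^{\kappa_2\ell}\}\le K(R^{-2}+R^k\ell/n+e^{-c\ell}).$$

For $\gamma\in(0,1)$, take $n=\lceil\gamma\varepsilon^{-k}\rceil$, $\ell=\lceil\gamma n\rceil$ and $R=\gamma^{-1/(k+2)}$. Use (15) with $3n$ in place of $n$. Whenever $\gamma^2\varepsilon^{-k}\ge n_0$ and $\varepsilon<\rho_*$, this gives
$$P\{\Omega,\ M(\varepsilon)<\exp(\kappa_2\gamma^2\varepsilon^{-k})\}\le K\gamma^{c}+K\exp(-c\gamma^2\varepsilon^{-k}).$$
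Choosing $n_0$ large and then $\gamma$ small proves the first assertion.

For the second, take $\gamma=\varepsilon^\theta$ with $\theta>0$ arbitrarily small, and apply the Borel–Cantelli lemma along $\varepsilon=2^{-i}$. Monotonicity of $M(\cdot)$ covers the other values of $\varepsilon$. Finally let $n_0\to\infty$. □

The upper bounds require that no chord be much shorter than those in (16).

LEMMA 8. *Assume* (B1)–(B4). *There is a* $K$ *such that w.p. 1,* $m_n\le e^{Kn}$ *for all large* $n$. *If* $k\le1$, *then* $m_n\le n^K$ *for all large* $n$.

PROOF. If $k=0$, then $\lambda_n\ge c$ eventually, and Lemma 1(e) applies. Let $k\ge1$.

When $\lambda_n>0$, the law of $Z_N$, given everything before the last step of (1), is normal with standard deviation at least $\sigma a_{N-1}/(\sqrt2\,c_{N-1})$. Also $P\{|\langle\nabla y_i(x),h\rangle|<n^{-2}\}\le Kn^{-2}$ for $x$ near $x^*$. So w.p. 1, in all late cycles with $\lambda_n>0$,
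$$|Z_N|\ge n^{-K},\qquad|Z_N-\lambda_n|\ge n^{-K},\qquad|\langle\nabla y_i(X_n),h_n\rangle|\ge n^{-2}\quad(i\le k).\tag{17}$$

Let $d_n$ be the least positive number among $y_1(X_n),\dots,y_k(X_n),1$. In a late cycle, a short chord ends where some $y_i$ vanishes. If $y_i(X_n)>0$, then $\lambda_n\ge cd_n$. If $y_i(X_n)=0$, then Rolle's theorem and (17) give $\lambda_n\ge cn^{-2}$. Thus eventually
$$\lambda_n=0\quad\text{or}\quad\lambda_n\ge c\min(d_n,n^{-2}).\tag{18}$$

We now follow $d_n$ through the three possible outcomes of a late cycle.

*Case A:* $t=0$. Then $d_{n+1}=d_n$.

*Case B:* $0<t<\lambda$. Along the chord, $y_i$ is concave and nonnegative, with bounded second derivative. By (17), its maximum there is at least $cn^{-2}\min(\lambda,n^{-2})$. By concavity, its value at $t$ is at least $\min(t,\lambda-t)/\lambda$ times that maximum. So $d_{n+1}\ge n^{-K}$, with a larger $K$.

*Case C:* $t=\lambda>0$. Then some $y_j(X_{n+1})=0$. If $k=1$, then $d_{n+1}=1$.

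For $k\ge2$ in Case C, suppose that $\rho_n,\rho_{n+1}\le\rho_0$ and $d_{n+1}\le\theta d_n$, with $\theta$ small. Then $X_{n+1}$ lies within $K\theta d_n$ of some $F_{ij}$. Since $X_n\notin F_{ij}$, one of $y_i(X_n),y_j(X_n)$ is at least $d_n$, so $|X_{n+1}-X_n|\ge cd_n$. Consider the part of the $K\theta d_n$-neighborhood of $F_{ij}$ at distance between $R$ and $2R$ from $X_n$. It is covered by $K(R/\theta d_n)^{r-2}$ balls of radius $\theta d_n$. By (4), the ray meets it with probability at most $K\theta d_n/R$. Summing over $R=2^lcd_n$, $l\ge0$, bounds the probability of the supposed event by $K\theta$.

Let $U_n=\log^+(d_n/d_{n+1})$ if Case C occurs with $\rho_n,\rho_{n+1}\le\rho_0$, and let $U_n=0$ otherwise. We have shown that $E(e^{U_n/2}\mid\mathscr F_n)\le K$. By Markov's inequality and the Borel–Cantelli lemma, $\sum_{j\le n}U_j\le Kn$ eventually.

The three cases now give $d_n\ge e^{-Kn}$ eventually, and $d_n\ge n^{-K}$ eventually if $k=1$. Apply (18) and Lemma 1(e). □

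PROOF OF THEOREM 2. If $2\le k\le r-1$, then (14) gives
$$P\{\Omega,\ \tau(\varepsilon)>n\}\le K(n\varepsilon^k)^{-2/k}.$$
Taking $n$ to be a large multiple of $\varepsilon^{-k}$ and using Lemma 8 proves the first part of (i). Taking $n=\lceil\varepsilon^{-k-\theta}\rceil$ along $\varepsilon=2^{-i}$, with $\theta>0$ arbitrary, shows that the upper limit in (i) is at most $k$. Theorem 1 supplies the lower limit.

If $k\le1$, combine Lemmas 2 and 8. If $k=r$, Lemma 5 gives $E(\Delta_nI_{\Omega_n})\le K(1-c)^n$, with $c$ independent of $n_0$. So w.p. 1, $\tau(\varepsilon)\le K\log(1/\varepsilon)$ for all small $\varepsilon$, with a nonrandom $K$. Lemma 8 completes the proof. □

**6. Extensions.** One might try to save observations by replacing the replicated difference quotients with a better design. This fails if the accuracy of the search is to be kept on every chord.

THEOREM 3. *Assume the hypotheses of Theorem 1, with independent* $N(0,\sigma^2)$ *errors,* $\sigma>0$. *Replace the recursion in* (1) *by any sequential experiment on the chord which returns a number* $Z_N$, *and whose rules depend only on* $n,X_n,h_n$ *and the known set* $C$. *Suppose that the bound of Lemma* 1(a) *holds, with a fixed* $K$, *both when the regression function on the chord is* $\phi$ *and when it is any affine function of slope one. Then the conclusions of Theorem 1 hold.*

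PROOF. Apart from Lemma 1(e), the proof of Theorem 1 used the observations only through Lemma 1(a) and the relation $t=[Z_N]$. We replace Lemma 1(e) by the usual two-point testing argument.

Consider a $\frac12$-contracting direction. Under $\phi$ we have $z_N\ge c$, while under the regression function $\phi(0)+z$ we have $z_N\le-B_1$. So the sign of $Z_N$ distinguishes the two, with error probabilities at most $K\beta_n$.

The two functions differ by at most $K\lambda$ on the chord. The Kullback–Leibler divergence between the laws of the first $\lfloor1/\lambda\rfloor$ observations is therefore at most $K\lambda$. By Pinsker's inequality, the probability under $\phi$ of using at most $1/\lambda$ observations is at most $K(\beta_n+\sqrt\lambda)$.

Hence w.p. 1, every late $\frac12$-contracting cycle with $\lambda_n\le n^{-4}$ uses more than $1/\lambda_n$ observations. For small $\varepsilon$ this applies to the cycle in (16), with either choice of $\gamma$ made in that proof. □

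The cost does become polynomial if short chords are left unsearched.

THEOREM 4. *Assume* (B1)–(B3), *with* $N_n$ *of at most polynomial growth. Modify the procedure by taking no observations, and setting* $X_{n+1}=X_n$, *when* $\lambda_n<1/n$. *Then for every* $k$ *there is a* $K$ *such that w.p. 1,* $X_n\to x^*$ *and* $M(\varepsilon)\le\varepsilon^{-K}$ *for all small* $\varepsilon$.

PROOF. The rays used in Lemma 2 have $\lambda\ge c\Delta$, so they are searched unless $\Delta\le K/n$. Thus (6) holds with an added term $Kn^{-r-2}$, and Lemma 2 remains true. Cycle $n$ now uses at most $2N_n(1+Kn)^2$ observations. □

*Remark on the optimality criterion.* Kushner's first theorem asserts that $u(X_n)\to0$, where
$$u(x)=\min_{h\in G}\max\{\langle\nabla f(x),h\rangle;\ q^i(x)+\langle\nabla q^i(x),h\rangle,\ i\le s\}.$$
Theorem 1 also holds for the number of observations needed to reach $u(X_n)\ge-\varepsilon$, because $u\le-c\rho$ on $C$.

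To see this near $x^*$, take $h=\theta(x^*-x)/\rho+g$. Choose $g$, with $|g|\le K(\theta S/\rho+\rho)$, so that $\langle\nabla y_i(x),h\rangle=\theta^2\rho-y_i(x)$ for $i\le k$. The terms for these constraints equal $-\theta^2\rho/\mu_i$. By convexity of $\Lambda$ and (2),
$$\langle\nabla f(x),h\rangle\le-S-\theta\Lambda/\rho+k\theta^2\rho+K(\theta S+\rho^2)\le-c\theta\rho,$$
if $\theta$ and then $\rho$ are small. In that case also $h\in G$, and the terms for the inactive constraints are at most $-c$.

Away from $x^*$, the continuous function $u$ is negative. This is seen by pointing a short $h$ at a strictly feasible point with a smaller value of $f$. Compactness completes the argument.
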